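# Interval Length and Level Repulsion in Inference via the Kac–Rice Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tail of the length of the Kac–Rice selection interval, for a Gaussian process indexed by an arbitrary compact set of unit vectors. The tail is always an integer power. The exponent is the smallest dimension of a face of the convex hull that is not a point, and it can also be read from the topology of the excursion sets. In particular, the interval has finite expected length if and only if the process has no spurious local maxima. In that case the expected length exceeds that of the unadjusted interval by at most a constant times the selection bias. The same integer governs the repulsion between the first two knots. We examine the lasso, group lasso, principal components and tensor problems, and prove finiteness for matrix completion with any connected observation pattern.

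*Keywords:* Gaussian processes, selective inference, faces of convex bodies, level repulsion.

## 1 Introduction

We consider inference after solving

$$
\lambda_1=\max_{\eta\in T}\ \eta^Ty,\qquad y\sim N(\mu,I_n), \tag{1}
$$

where $T$ is a compact set of unit vectors. Let $\eta^*$ be the maximizer. Taylor, Loftus and Tibshirani (2016), hereafter TLT, used the Kac–Rice formula to build an exact pivot for $\mu_{\eta^*}=\mu^T\eta^*$, and inverted it to obtain a *selection interval*. We ask for which sets $T$ this interval has finite expected length.

Existing results are discouraging. Kivaranovic and Leeb (2021) showed that inverting a truncated Gaussian pivot gives infinite expected length whenever the truncation set is bounded on one side. For the largest of several independent normal observations, Hoff and Tokdar (2025) showed that every procedure with exact selective coverage has this defect. The Kac–Rice pivot is always truncated from below. But it also contains a determinant, which is absent from those works and which can change the answer.

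### 1.1 Example: the lasso and principal components

For the lasso with standardized predictors, $T$ is finite. The conditional law of $\lambda_1$ is Gaussian, truncated at the second knot $\lambda_2$. When the knots are close, the interval has length $L$ of order $1/(\lambda_1-\lambda_2)$, and $\mathbb EL=\infty$.

For principal components, $T$ is the set of rank one matrices of unit norm, and $\lambda_1,\lambda_2$ are the top two singular values. The determinant now vanishes at the truncation point. This is the level repulsion of random matrix theory, and it makes $1/(\lambda_1-\lambda_2)$ integrable.

We show that every $T$ has a repulsion exponent $d$, that $d$ is an integer, and that $\mathbb P(L>t)$ is asymptotic to an explicit multiple of $t^{-d}$. The lasso has $d=1$ because a polytope has edges. Principal components has $d=2$ because the smallest nontrivial faces of the nuclear norm ball are discs.

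Section 2 states the main results. Section 3 characterizes the exponent geometrically, and Section 4 derives the distributional formulae. Section 5 gives examples. Section 6 treats matrix completion, where the variance is not constant. Section 7 discusses related work.

## 2 General standardized problems

Let $T\subseteq S^{n-1}$ be compact, with at least two points, and let $\mathcal K=\operatorname{conv}T$. The extreme points of $\mathcal K$ are exactly the points of $T$. Write

$$
h(x)=\max_{v\in\mathcal K}v^Tx,\qquad F(x)=\{v\in\mathcal K:v^Tx=h(x)\}=\partial h(x).
$$

The set of ties $\mathcal M=\{x:\dim F(x)\ge1\}$ is Lebesgue null. Off $\mathcal M$ we write $F(x)=\{\eta(x)\}$. The map $\eta:\mathbb R^n\setminus\mathcal M\to T$ is continuous, and $\eta(\zeta)=\zeta$ for $\zeta\in T$.

### 2.1 The selection interval

With $\eta^*=\eta(y)$, the truncation points of TLT are $\mathcal V^+=\infty$ and

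$$
\lambda_2=\mathcal V^-=\sup_{\zeta\in T\setminus\{\eta^*\}}\frac{\zeta^Ty-\lambda_1\zeta^T\eta^*}{1-\zeta^T\eta^*}.
$$

Equivalently, the *gap* $\Delta=\lambda_1-\lambda_2$ is

$$
\Delta(y)=\max\{s\ge0:\eta^*\in F(y-s\eta^*)\}. \tag{2}
$$

Let $A=\nabla^2h(y)$, which exists almost surely by Alexandrov's theorem. The Kac–Rice pivot is

$$
\mathbb S(\delta)=\frac{\int_{\lambda_1}^\infty\det\big(I+(z-\lambda_1)A\big)\,\phi(z-\delta)\,dz}{\int_{\lambda_2}^\infty\det\big(I+(z-\lambda_1)A\big)\,\phi(z-\delta)\,dz}. \tag{3}
$$

In the smooth setting of TLT, $A$ is the inverse of the negative Hessian of the process on the tangent space at $\eta^*$, and zero on the normal space. The determinant in (3) is then proportional to their $\det(\Lambda_{\eta^*}+zI)$. Lemma 4 checks that (3) remains a pivot for general $T$.

For $0<\alpha<1$, the selection interval is $\{\delta:\alpha/2<\mathbb S(\delta)<1-\alpha/2\}$. We denote its length by $L$.

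### 2.2 Statement of main results and outline of the proofs

Define the *index* of $T$ by

$$
d=\min\{\dim D:\ D\text{ is a face of }\mathcal K\text{ with more than one point}\}.
$$

Faces need not be exposed, and $\mathcal K$ counts as a face of itself. Let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. Let $\ell_k$ be the difference between the $1-\alpha/2$ and $\alpha/2$ quantiles of a Gamma variable $\Gamma_k$ with shape $k$ and unit scale. Finally, put

$$
b(\mu)=\mathbb E(\lambda_1-\mu_{\eta^*}),\qquad w=\mathbb E\,h(y-\mu)_+ .
$$

Thus $b(\mu)$ is the selection bias, and $w$ is the Gaussian width when $T$ is symmetric. Since $\lambda_1-\mu_{\eta^*}\le h(y-\mu)$, we have $b(\mu)\le w$.

**Theorem 1 (Gap and length).** *For every $T$ and $\mu$, the following hold.*

*(a) The constant*

$$
c(\mu)=\int_{\mathcal M}\mathcal H^d(F(x))\,\phi_n(x-\mu)\,\mathcal H^{n-d}(dx)
$$

*is positive and finite, and*

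$$
\lim_{\epsilon\downarrow0}\epsilon^{-d}\,\mathbb P(\Delta<\epsilon)=c(\mu),\qquad
\lim_{t\to\infty}t^d\,\mathbb P(L>t)=\ell_d^{\,d}\,c(\mu).
$$

*(b) For every $\epsilon>0$,*

$$
\mathbb P(\Delta<\epsilon)\le\Big(\frac{e\,(w+\sqrt d)\,\epsilon}{d}\Big)^d.
$$

*(c) If $d\ge2$, then $\mathbb EL\le2z_\alpha+2C_\alpha b(\mu)$, where $C_\alpha$ depends only on $\alpha$.*

An *excursion set* is a nonempty set of the form $\{\zeta\in T:\zeta^Tx>u\}$, with $x\in\mathbb R^n$ and $u\in\mathbb R$. A space is $j$-connected if it is path connected and its homotopy groups in degrees $1,\dots,j$ vanish.

**Theorem 2 (Moments and topology).** *For every $\mu$ and every integer $k\ge1$, the following are equivalent:*

1. *$\mathbb EL^k<\infty$;*
2. *$d>k$;*
3. *every excursion set is $(k-1)$-connected.*

*For $k=1$ they are also equivalent to:*

4. *for every $x$, each local maximizer of $\zeta\mapsto\zeta^Tx$ on $T$ is global.*

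*If 4 fails, it fails for $x=y$ with positive probability.*

The proofs start from one observation: $\Delta<\epsilon$ exactly when the projection of $y$ onto $\epsilon\mathcal K$ is not an extreme point. That projection then lies inside a face of dimension at least $d$, which costs a factor $\epsilon^d$. A topological argument shows that the coefficient of $\epsilon^d$ cannot vanish, even if the faces of dimension $d$ are not exposed.

### 2.3 Notation and standard facts

We write $\phi_n$ for the standard normal density on $\mathbb R^n$ and $\mathcal H^j$ for Hausdorff measure. We use the following facts.

**(F1)** The Euclidean projection $\Pi$ onto $\mathcal K$ is the 1-Lipschitz gradient of a convex function. Hence $D\Pi$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For $\epsilon>0$, each $y$ has a unique representation $y=x+\epsilon v$ with $v\in F(x)$, given by $v=\Pi(y/\epsilon)$.

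**(F2)** The set $\{x:\dim F(x)\ge j\}$ is countably $\mathcal H^{n-j}$-rectifiable (Alberti, Ambrosio and Cannarsa, 1992). In particular $\mathcal M$ is countably $\mathcal H^{n-d}$-rectifiable.

**(F3)** For almost every $x$, the function $h$ has a second order expansion at $x$ with symmetric Hessian $A(x)\succeq0$, and $\sup_{v\in F(x+\xi)}|v-\eta(x)-A(x)\xi|=o(|\xi|)$ (Alexandrov's theorem; see Rockafellar, 1999). We call such $x$ *regular*.

## 3 Characterization of the index

**Lemma 1.** *A face $D$ of dimension $d$ is a Euclidean ball, and its boundary sphere $S$ equals $D\cap T$. For every $\rho>0$ there is an excursion set $E$ with*

$$
S\subseteq E\subseteq\{\zeta:\operatorname{dist}(\zeta,S)<\rho\}.
$$

*For small $\rho$, the inclusion $S\to E$ is not null-homotopic.*

*Proof.* Each relative boundary point of $D$ lies in a proper face of $D$. By minimality that face is a point, so it belongs to $T$. Let $B$ be the intersection of the unit ball with $\operatorname{aff}D$. Then $D\subseteq B$, and the relative boundary of $D$ misses the relative interior of $B$. Hence $D=B$.

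Let $P$ be the orthogonal projection whose kernel is the direction space of $D$, so that $PD$ is a point $e$. Since $D$ is a face and $\mathcal K\cap\operatorname{aff}D=D$, the point $e$ is extreme in $P\mathcal K$.

The compact set $T_\rho=\{\zeta\in T:\operatorname{dist}(\zeta,S)\ge\rho\}$ misses $D$. Thus $e\notin PT_\rho$, and by extremality $e\notin\operatorname{conv}PT_\rho$. Separation gives $x$ in the range of $P$, and $u$, with $e^Tx>u\ge\zeta^Tx$ for all $\zeta\in T_\rho$. (If $T_\rho$ is empty, take $x=0$ and $u=-1$.) This defines $E$.

If $\rho$ is less than the radius of $S$, the nearest point map retracts $E$ onto $S$. The last claim follows because a sphere is not contractible. ∎

**Lemma 2.** *Let $1\le j\le n$ and suppose that $\mathcal H^{n-j}(\mathcal M)=0$. Then every continuous map $g$ from $S^{j-1}$ into an excursion set $E$ extends to a continuous map from the ball $B^j$ into $E$.*

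*Proof.* Write $E=\{\zeta\in T:\zeta^Tx_0>u\}$, and let

$$
O=\{x:\ v^Tx_0>u\text{ for all }v\in F(x)\}.
$$

This set is open, by upper semicontinuity of $F$. It contains $E$ and $x_0$.

It is also star-shaped about $x_0$. Indeed, take $x\in O$, $v\in F(x)$, $0<t<1$ and $v'\in F((1-t)x+tx_0)$. Then

$$
(1-t)(v'-v)^Tx+t(v'-v)^Tx_0\ge0 .
$$

The first term is nonpositive, so $v'^Tx_0\ge v^Tx_0>u$.

Therefore $g$ extends to a continuous map $G:B^j\to O$, which by approximation we may take to be smooth on the open ball. For small $a\in\mathbb R^n$, the map $G_a(s)=G(s)+(1-|s|^2)a$ is another extension into $O$. It meets $\mathcal M$ only if

$$
a=\frac{x-G(s)}{1-|s|^2}\qquad\text{for some }x\in\mathcal M,\ |s|<1 .
$$

These $a$ form a locally Lipschitz image of $\mathcal M\times\operatorname{int}B^j$. That product is $\mathcal H^n$-null: cover $\mathcal M$ by sets of diameter at most $r_i$ with $\sum r_i^{n-j}$ small, and for each $i$ cover $B^j$ by $O(r_i^{-j})$ cubes of side $r_i$.

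So some $G_a$ maps into $O\setminus\mathcal M$, and $\eta\circ G_a$ is the required extension. ∎

By (F2), Lemma 2 applies for every $j<d$. By Lemma 1, its conclusion fails for $j=d$. This proves that statements 2 and 3 of Theorem 2 are equivalent. It also proves that

$$
\mathcal H^{n-d}(\mathcal M)>0. \tag{4}
$$

The assertions about local maximizers are checked in Appendix A.1. The equivalence of statements 1 and 2 will follow from Theorem 1(a).

## 4 Formulae for the gap and the length

### 4.1 The probability of a small gap

**Lemma 3.** *We have $0<c(\mu)<\infty$ and $\epsilon^{-d}\,\mathbb P(\Delta<\epsilon)\to c(\mu)$.*

*Proof.* Let $y\notin\mathcal M$ and $v=\Pi(y/\epsilon)$. If $\Delta\ge\epsilon$, then $v=\eta(y)\in T$ by (2) and (F1). Conversely, suppose $v\in T$. Then $v$ maximizes the inner product with both $y-\epsilon v$ and $\epsilon v$. So $v=\eta(y)$ and $\Delta\ge\epsilon$. Thus

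$$
\Delta(y)<\epsilon\iff\Pi(y/\epsilon)\notin T.
$$

Put $Q=I-\Pi$ and $W=\{\xi:\Pi\xi\notin T\}$. By (F1), the Lipschitz map $\xi\mapsto Q\xi+\epsilon\Pi\xi$ is a bijection of $\mathbb R^n$ that carries $W$ onto $\{y:\Pi(y/\epsilon)\notin T\}$. Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $D\Pi(\xi)$. The area formula gives

$$
\mathbb P(\Delta<\epsilon)=\int_W\phi_n(Q\xi+\epsilon\Pi\xi-\mu)\prod_{i=1}^n(1-\beta_i+\epsilon\beta_i)\,d\xi . \tag{5}
$$

For $\xi\in W$, the point $\Pi\xi$ lies in the relative interior of a face $D$ of dimension at least $d$, and $D\subseteq F(Q\xi)$. For small $\tau$ parallel to $D$, (F1) gives $\Pi(\xi+\tau)=\Pi\xi+\tau$. Hence $\beta_1=\dots=\beta_d=1$ almost everywhere on $W$.

For $\epsilon\le1$, the other factors in the product are at most one, and the argument of $\phi_n$ is within distance one of $\xi-\mu$. By dominated convergence,

$$
\epsilon^{-d}\,\mathbb P(\Delta<\epsilon)\to\int_W\phi_n(Q\xi-\mu)\prod_{i>d}(1-\beta_i)\,d\xi<\infty .
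$$

The last product is the $(n-d)$-dimensional Jacobian of $Q$. The map $Q$ sends $W$ into the rectifiable set $\mathcal M$, with fibre $x+(F(x)\setminus T)$ over $x$. By the coarea formula (Federer, 1969, 3.2.22), the limit equals

$$
\int_{\mathcal M}\mathcal H^d(F(x)\setminus T)\,\phi_n(x-\mu)\,\mathcal H^{n-d}(dx).
$$

(If $d=n$, then $\mathcal K$ is the unit ball, $\mathcal M=\{0\}$, and this is immediate.)

By (F2) and Lemma 1, for $\mathcal H^{n-d}$-almost every $x\in\mathcal M$ the face $F(x)$ is a $d$-ball that meets $T$ only in its boundary. So the limit is $c(\mu)$. It is positive by (4). ∎

### 4.2 The conditional distribution along a ray

Lemma 3 shows that $\Delta>0$ almost surely. The set $\{y\notin\mathcal M:\Delta>0\}$ is a disjoint union of *rays*

$$
R=\{y+(r-\Delta)\eta^*:r>0\}.
$$

Along a ray, $\eta^*$ and $\lambda_2$ are constant, and the point with parameter $r$ has gap $r$. Put $\theta=\lambda_2-\mu_{\eta^*}$, which is a function of the ray.

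The next lemma is the conditional law of TLT, obtained here by the change of variables that underlies local Steiner formulae (Hug, Last and Weil, 2004).

**Lemma 4.** *Given $R$, the gap has density*

$$
q(r)\propto p(r)\,\phi(\theta+r),\qquad r>0. \tag{6}
$$

*Here $p$ is a monic polynomial, determined by $R$, with all its roots in $(-\infty,0]$. Almost surely, $p(r)/p(\Delta)=\det(I+(r-\Delta)A)$ and $0\preceq A\preceq I/\Delta$.*

*Proof.* Let $x$ be regular, with maximizer $\eta$ and gap $\Delta>0$. By subadditivity,

$$
h(x+\xi)\le h(x-\Delta\eta)+|\Delta\eta+\xi|,
$$

with equality at $\xi=0$. Comparing second order terms gives $0\preceq A(x)\preceq(I-\eta\eta^T)/\Delta$. In particular $A(x)\eta=0$.

Suppose $x'=x+s\eta$, with $s>0$, is also regular. Differentiating the identity $\eta(x+s\eta(x))=\eta(x)$ by (F3) gives $A(x')(I+sA(x))=A(x)$. Hence

$$
\big(I+(t-s)A(x')\big)\big(I+sA(x)\big)=I+tA(x).
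$$

So, up to a positive factor, all regular points of a ray define the same polynomial $\det(I+(r-\Delta)A)$. Its roots are $\Delta-1/a\le0$, where $a$ runs over the positive eigenvalues of $A$.

By Fubini's theorem we can choose countably many hyperplanes $\{x_i=u\}$, with dense levels $u$ for each $i$, on which $\mathcal H^{n-1}$-almost every point is regular. Assign each ray to the first of these that it crosses transversally. Parametrize the rays assigned to $\{x_i=u\}$ by

$$
(x,t)\mapsto x+t\eta(x),\qquad t>-\Delta(x),
$$

where $x$ is the crossing point. This map is injective. It is Lipschitz on each set $\{\Delta(x)\ge s,\ |t|\le1/s\}$, since $\eta(x)=\Pi(x/s)$ there.

At regular $x$ its derivative is $(\xi,\tau)\mapsto(I+tA(x))(\xi+\tau\eta)$. By the area formula, $(x,t)$ has density

$$
|\eta_i(x)|\det(I+tA(x))\,\phi_n(x+t\eta(x)-\mu).
$$

Conditioning on $x$ gives (6). ∎

Let $m$ be the multiplicity of zero as a root of $p$. Then $\mathbb P(\Delta<\epsilon\mid R)$ is asymptotic to a positive multiple of $\epsilon^{m+1}$. Lemma 3 and Fatou's lemma therefore force

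$$
m\ge d-1\quad\text{almost surely.} \tag{7}
$$

Take $0<\epsilon\le s$ and set $\tau=\epsilon/s$. Since $p$ has nonnegative coefficients, (7) gives $p(\tau r)\le\tau^{d-1}p(r)$. For $r\le s$ we also have $\phi(\theta+\tau r)\le e^{s\theta_++s^2/2}\phi(\theta+r)$. Hence

$$
\mathbb P(\Delta<\epsilon\mid R)=\tau\int_0^sq(\tau r)\,dr\le(\epsilon/s)^d\,e^{s\theta_++s^2/2}. \tag{8}
$$

*Proof of Theorem 1(b).* We have $\theta\le h(y-\mu)$, and $h_+$ is 1-Lipschitz. Gaussian concentration gives $\mathbb Ee^{s\theta_+}\le e^{sw+s^2/2}$. Take expectations in (8) with $s=d/(w+\sqrt d)$, for which $sw+s^2\le d$. For $\epsilon>s$ the claimed bound exceeds one. ∎

Define $\kappa=\lim_{\epsilon\downarrow0}\epsilon^{-d}\,\mathbb P(\Delta<\epsilon\mid R)$, which is positive exactly when $m=d-1$. By Lemma 3 and dominated convergence, using (8) with $s=1$,

$$
\mathbb E\kappa=c(\mu). \tag{9}
$$

### 4.3 Inverting the pivot

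The following deterministic bound is proved in Appendix A.2.

**Lemma 5.** *Let $a\ge0$, and let $g$ be measurable with $(1-a|u|)_+\le g(u)\le e^{a|u|}$ on $\mathbb R$. Put*

$$
S(\delta)=\frac{\int_0^\infty g(u)\phi(u-\delta)\,du}{\int_{-\infty}^\infty g(u)\phi(u-\delta)\,du}.
$$

*There is a constant $C_\alpha$ such that $\alpha/2<S(\delta)<1-\alpha/2$ implies $|\delta|\le z_\alpha+C_\alpha a$.*

Apply this with $g(u)=\det(I+uA)1_{\{u>-\Delta\}}$. Since $\prod(1-t_i)\ge1-\sum t_i$ for $t_i\in[0,1]$, we may take $a=\max(\operatorname{tr}A,1/\Delta)$. Thus

$$
L\le2z_\alpha+2C_\alpha\max(\operatorname{tr}A,1/\Delta)\le2z_\alpha+2C_\alpha n/\Delta . \tag{10}
$$

*Proof of Theorem 1(c).* Lemma 4 gives $\operatorname{tr}A=p'(\Delta)/p(\Delta)$. Integrating $q'$ over $(0,\infty)$ yields

$$
\mathbb E(\lambda_1-\mu_{\eta^*}\mid R)=\mathbb E(\operatorname{tr}A\mid R)+q(0+). \tag{11}
$$

If $d\ge2$, then $p(0)=0$ by (7). So $q(0+)=0$, and $\mathbb E\operatorname{tr}A=b(\mu)$. Also $\det(I-\Delta A)=0$, so $1/\Delta\le\operatorname{tr}A$. Now take expectations in (10). ∎

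*Proof of Theorem 1(a).* Only the limit for $L$ remains. Fix a ray, and write $L_R(r)$ for the length when the gap is $r$.

Consider the trial value $\delta=\lambda_2-x/r$, with $x>0$ fixed. When $\delta$ replaces $\mu_{\eta^*}$ in (6), the gap divided by $r$ has density proportional to

$$
r^{-m}p(ru)\,e^{-xu-r^2u^2/2},\qquad u>0. \tag{12}
$$

For $r\le1$ this is dominated by $p(u)e^{-xu}$. So, as $r\downarrow0$, the law converges in total variation to that of $\Gamma_{m+1}/x$. Hence $\mathbb S(\lambda_2-x/r)\to\mathbb P(\Gamma_{m+1}>x)$. Since $\mathbb S$ is monotone, the rescaled endpoints of the interval converge to the Gamma quantiles, and

$$
rL_R(r)\to\ell_{m+1}.
$$

By (10), when $t\ge4z_\alpha$ the event $L>t$ implies $\Delta<4C_\alpha n/t$. It follows that

$$
t^d\,\mathbb P(L>t\mid R)\to\ell_d^{\,d}\,\kappa,
$$

the limit being zero when $m>d-1$. By (8), for large $t$ the left side is at most $(4C_\alpha n)^de^{\theta_++1/2}$, which is integrable. Dominated convergence and (9) finish the proof. ∎

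### 4.4 Other conditional intervals

The exponent is not an artifact of using equal tails. The case $d=1$ of the next result parallels Theorem 2 of Hoff and Tokdar (2025).

**Proposition 1.** *Let $\alpha<1/2$, and let $J$ be an interval depending measurably on $y$. Suppose that, on almost every ray and for every $\delta$, it covers $\delta$ with probability at least $1-\alpha$ under (6) with $\mu_{\eta^*}=\delta$. Then $\liminf_{t\to\infty}t^d\,\mathbb P(|J|>t)>0$ for every $\mu$.*

*Proof.* Choose $\gamma>0$ so that $\Gamma_d$ and $\Gamma_d/(1+\gamma)$ are within $(1-2\alpha)/2$ in total variation. Fix a ray with $m=d-1$. Let $B_t$ be the set of $u$ such that, at gap $u/t$, the interval $J$ contains both $\lambda_2-t$ and $\lambda_2-(1+\gamma)t$.

Coverage at these two values and the convergence in (12) give $\liminf\mathbb P(\Gamma_d\in B_t)\ge(1-2\alpha)/2$. So there are $M,c_0>0$, depending only on $\alpha$ and $d$, with $\int_{B_t\cap(0,M)}u^{d-1}du\ge c_0$ for large $t$.

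Under the true mean, $q(r)\sim d\kappa r^{d-1}$ as $r\downarrow0$. Hence $\liminf t^d\,\mathbb P(|J|\ge\gamma t\mid R)\ge dc_0\kappa$. Apply Fatou's lemma and (9). ∎

## 5 Examples

### 5.1 Example: the lasso (revisited) and the group lasso

If $T$ is finite, then $d=1$, $A=0$ and $\kappa=q(0+)$. By (9) and (11), $c(\mu)=b(\mu)$. For every standardized design, therefore,

$$
\lim_{t\to\infty}t\,\mathbb P(L>t)=\log(2/\alpha-1)\;b(\mu).
$$

The logarithmic factor also appears in the conditional quantile bound of Kivaranovic and Leeb (2021).

For the group lasso with equal weights and orthonormal columns within each group, $T$ is a union of spheres. A single group of rank $r$ has $d=r$. With several groups whose column spaces meet only at zero, $T$ is disconnected and $d=1$.

### 5.2 Example: principal components

Let $T=\{uv^T:|u|=|v|=1\}\subset\mathbb R^{n_1\times n_2}$, with $n_1,n_2\ge2$. The proper faces of $\mathcal K$ are affine copies of the sets of $k\times k$ positive semidefinite matrices of trace one. Their dimensions are $k(k+1)/2-1$, so $d=2$.

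For every mean matrix, $L$ has infinite variance, while

$$
\mathbb EL\le2z_\alpha+2C_\alpha b(\mu)\le 2z_\alpha+2C_\alpha(\sqrt{n_1}+\sqrt{n_2}).
$$

If $\mu=s\mu_0$ and $\mu_0$ has a simple top singular value, then $b(\mu)\to0$ as $s\to\infty$, by dominated convergence. The first bound then tends to the unadjusted length.

For complex matrices the dimensions are $k^2-1$, so $d=3$ and the variance is finite. In both cases $d-1$ is the Dyson index of random matrix theory. Replacing $T$ by a finite net, however fine, makes the expected length infinite.

### 5.3 Example: tensors and scan statistics

Let $T=\{\pm v^{\otimes k}:|v|=1\}$, with $k\ge3$ and $v$ of dimension at least two. The tensor $e_1^{\otimes k}+e_2^{\otimes k}$ has exactly two maximizers in $T$. So $d=1$, and tensor PCA has infinite expected length.

For a one-parameter scan, $T$ is homeomorphic to an interval or a circle. If $d\ge2$, Lemma 1 places a round circle inside $T$. So the expected length is finite exactly when $T$ is a round circle.

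## 6 Nuclear norm with nonconstant variance

Without constant variance, faces alone do not decide the question. A planar lens has no edges. Yet each of its corners is selected with positive probability, and there the pivot is a truncated Gaussian. For the nuclear norm problems of TLT we can still prove finiteness.

Let $y\sim N(X(B_0),\Sigma)$ with $\Sigma\succ0$. Let $Y=X^T(y)\in\mathbb R^{n_1\times n_2}$, with $n_1,n_2\ge2$, and write $\Theta=\operatorname{Cov}Y$. A set $\Omega$ of entries is *connected* if the bipartite graph that it defines on all the rows and columns is connected. Let $\mathbb R^\Omega$ be the space of matrices supported on $\Omega$.

**Theorem 3.** *Suppose that the range of $X^T$ is $\mathbb R^\Omega$ for a connected $\Omega$. Then, for every $B_0$, the length of the TLT interval for the nuclear norm penalty satisfies $\mathbb P(L>t)=O(t^{-2})$. In particular $\mathbb EL<\infty$.*

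This covers matrix completion with any connected pattern. Taking $\Omega$ to be all entries, it covers every injective design, including reduced rank regression with full column rank. Connectivity cannot simply be dropped: a diagonal pattern reduces the problem to the orthogonal lasso.

The proof uses the following lemma, proved in Appendix A.3.

**Lemma 6.** *If $\Omega$ is connected, the set $Z$ of matrices in $\mathbb R^\Omega$ whose top two singular values coincide has codimension at least two.*

*Proof of Theorem 3.* Almost surely $Y\notin Z$, and the maximizer is $\eta^*=uv^T$, formed from the top singular pair.

We recall the construction of TLT. For fixed $\eta$, regress $\langle\eta,Y\rangle$ on the tangential gradient at $\eta$. Let $\sigma^2$ be the variance of the residual, and let $C$ be the coefficient in the regression of $Y$ on this residual. Evaluate both at $\eta=\eta^*$. Then $C\in\mathbb R^\Omega$, $Cv=u$ and $C^Tu=v$. Also $\sigma\le\|\Theta\|^{1/2}$, and by Cauchy–Schwarz $\sigma|C|\le\|\Theta\|^{1/2}$.

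The interval $[\mathcal V^-,\mathcal V^+]$ consists of those $z$ for which $\eta^*$ is a maximizer for $Y_z=Y+(z-\lambda_1)C$. On it, the pivot weights the $N(\delta,\sigma^2)$ density by the determinant of the negative Hessian at $\eta^*$ for the data $Y_z$.

Each finite endpoint satisfies $Y_{\mathcal V^\pm}\in Z$. Otherwise $(u,v)$, which is a singular pair of every $Y_z$, would remain the top pair slightly beyond the endpoint. Hence

$$
D:=\min(\lambda_1-\mathcal V^-,\ \mathcal V^+-\lambda_1)\ge\operatorname{dist}(Y,Z)/|C| .
$$

The negative Hessian has size $N=n_1+n_2-2$ and is affine in $z$. It is positive definite at $\lambda_1$ and positive semidefinite on $[\mathcal V^-,\mathcal V^+]$. In the variable $s=(z-\lambda_1)/\sigma$, its determinant is therefore proportional to $\prod_{i\le N}(1+a_is)$. Every factor is nonnegative on the truncation interval, so $|a_i|\le\sigma/D$. Lemma 5 applies with $a=N\sigma/D$ and gives

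$$
L\le2z_\alpha\|\Theta\|^{1/2}+\frac{2C_\alpha N\|\Theta\|}{\operatorname{dist}(Y,Z)} .
$$

The semialgebraic set $Z$ lies in a real algebraic set of the same dimension. The $\epsilon$-neighbourhood of an algebraic set of codimension at least two has volume $O(\epsilon^2)$ in each unit ball, uniformly in the ball (Wongkew, 1993). Since $Y$ is a nondegenerate Gaussian vector in $\mathbb R^\Omega$, summing over balls gives $\mathbb P(\operatorname{dist}(Y,Z)<\epsilon)=O(\epsilon^2)$. ∎

## 7 Discussion

For standardized problems, Theorems 1 and 2 determine exactly which moments of the length are finite. With nonconstant variance we have proved only the upper bound of Theorem 3. We do not have a criterion for general convex bodies.

### 7.1 Related work on selective inference

Known remedies for long intervals change the procedure. One may randomize the selection (see Kivaranovic and Leeb, 2020), or settle for marginal coverage (Andrews, Kitagawa and McCloskey, 2024). Theorem 2 identifies the problems in which the exact, nonrandomized interval already has finite mean length.

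Choi, Taylor and Tibshirani (2017) developed the Kac–Rice intervals for principal components. Azaïs, Dalmao and De Castro (2024) derived the conditional law under the null for $C^2$ fields on manifolds. Ota (2026) studies sets of near-maximizers of general Gaussian processes, and obtains the inequality $\mathbb E\operatorname{tr}A\le b(\mu)$. By (9) and (11), in our setting equality holds exactly when $d\ge2$.

### 7.2 Related work in geometry

That codimension governs level repulsion goes back to von Neumann and Wigner (1929). Formula (5) is a local Steiner formula. Integrals of face volumes over singular points, like $c(\mu)$, occur in the theory of Hessian measures (Colesanti and Hug, 2000). The positivity of $c(\mu)$ is closely related to the description of the supports of curvature measures in Schneider (2014, Section 4.5).

Connectedness of all excursion sets is the spherical two-piece property of Banchoff (1970), whose relation to local maxima is classical. Lemma 1 follows the spirit of the top-set arguments of Kuiper (1984). What appears to be new is that these geometric notions determine the tails of the gap and of the selection interval, for every $T$ and every mean.

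## Appendix A: Supplementary proofs

### A.1 Local maximizers

Suppose $\zeta$ is a local but not a global maximizer for $x$. For small $s>0$, it is a strict local maximizer for $x'=x+s\zeta$, and still not global. Choose a closed ball about $\zeta$ in which it is the only maximizer. For $u$ slightly below $\zeta^Tx'$, the excursion set of $x'$ above $u$ misses the boundary of this ball. It contains both $\zeta$ and a point outside the ball, so it is disconnected. Thus statement 3 with $k=1$ implies statement 4.

Conversely, let $d=1$, so that $S=\{\zeta_1,\zeta_2\}$ in Lemma 1. Take $\rho<|\zeta_1-\zeta_2|/3$, and let $E=\{\zeta\in T:\zeta^Tx_0>u\}$ be the resulting excursion set. Let $T_i$ be the part of $T$ within distance $\rho$ of $\zeta_i$.

For $x$ near $x_0$, any maximizer of $\zeta^Tx$ over $T_i$ lies in $E\cap T_i$, which is open in $T$. So there are two distinct local maximizers. For $x\notin\mathcal M$ they cannot both be global. These $x$ form a set of positive measure. ∎

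### A.2 Proof of Lemma 5

The function $S$ is increasing, by monotone likelihood ratio. By symmetry it suffices to show that $S(-x)\le\alpha/2$ for $x=z_\alpha+Ca$, with a suitable $C\ge3$. The case $a=0$ is clear.

Put $M(x)=\int_0^\infty e^{-xu-u^2/2}du$. We must bound the odds $S(-x)/(1-S(-x))$ by $\alpha/(2-\alpha)=M(z_\alpha)/M(-z_\alpha)$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$,

$$
\frac{S(-x)}{1-S(-x)}\le\frac{M(x-a)}{\int_0^{1/(2a)}e^{(x-2a)u-u^2/2}\,du}.
$$

The numerator is at most $M(z_\alpha)$. The denominator is at least

$$
\int_0^{1/(2a)}(1+au)e^{z_\alpha u-u^2/2}du=M(-z_\alpha)+a\int_0^\infty ue^{z_\alpha u-u^2/2}du+o(a)
$$

as $a\downarrow0$. So the bound holds for all $a\le a_0$, where $a_0>0$ depends only on $\alpha$.

For $a>a_0$, the numerator is at most $1/((C-1)a)$, and the denominator is at least $e^{-1/(8a_0^2)}/(2a)$. Their ratio is small enough once $C$ is large, depending only on $\alpha$. ∎

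### A.3 Proof of Lemma 6

Identify $Y\in\mathbb R^\Omega$ with the symmetric matrix $\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$, indexed by the vertices of the graph. Then $Z$ is the set where the top eigenvalue $\lambda$ is multiple.

Let $Z_0$ be the set of $Y$ for which there are disjoint vertex sets $S_1,S_2$, and a vertex $i\notin S_1\cup S_2$ adjacent to $S_1$, such that:

- the principal submatrices on $S_1$ and $S_2$ have the same positive top eigenvalue;
- on $S_1$ this eigenvalue is simple, with an eigenvector $\psi$ that has no zero entry;
- $\sum_{j\in S_1}Y_{ij}\psi_j=0$.

The first condition confines the entries inside $S_1$ and $S_2$ to a semialgebraic set with empty interior, as one sees by scaling one block. Given those entries, the third condition is a nontrivial linear equation in other entries. There are finitely many choices of $(S_1,S_2,i)$, so $Z_0$ has codimension at least two.

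Suppose that $Z$ has codimension less than two. Then $Z\setminus(Z_0\cup\{0\})$ contains a smooth hypersurface on which $\lambda>0$ has constant multiplicity $k\ge2$. Fix $Y$ on it. Let $U$ be an orthonormal basis of the top eigenspace, with rows $u_i\in\mathbb R^k$.

Differentiating $YU=\lambda U$ along the hypersurface shows that $U^TEU$ is a scalar matrix for each tangent vector $E$. So the space

$$
\mathcal W=\{U^TEU:E\in\mathbb R^\Omega\}=\operatorname{span}\{u_iu_j^T+u_ju_i^T:ij\in\Omega\}
$$

has dimension at most two. Since $\lambda u_i=\sum_jY_{ij}u_j$, it contains every $u_iu_i^T$.

Three pairwise nonparallel vectors give linearly independent rank one matrices, and the $u_i$ span $\mathbb R^k$. Hence $k=2$, and the nonzero rows lie on exactly two lines $\mathbb Re_1$ and $\mathbb Re_2$. Let $S_1,S_2$ be the corresponding vertex sets. Now $\mathcal W$ is spanned by $e_1e_1^T$ and $e_2e_2^T$, so it does not contain $e_1e_2^T+e_2e_1^T$. Thus no edge joins $S_1$ to $S_2$.

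Applying $U$ to the basis dual to $(e_1,e_2)$ gives a basis $\psi,\psi'$ of the top eigenspace, with supports exactly $S_1$ and $S_2$. By the Rayleigh principle, both principal submatrices have top eigenvalue $\lambda$. It is simple on $S_1$, because any top eigenvector there, extended by zeros, is a top eigenvector of $Y$.

By connectivity some vertex $i\notin S_1$ is adjacent to $S_1$, and necessarily $i\notin S_2$. Finally, $0=\lambda\psi_i=\sum_{j\in S_1}Y_{ij}\psi_j$. So $Y\in Z_0$, a contradiction. ∎
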